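\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\def\R{\mathbb{R}}
\def\M{\mathcal{M}}
\def\E{\mathcal{E}}
\def\eps{\varepsilon}
\def\Ln{L_{\mathrm{N}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent{\bf #1:} }{\hfill$\square$\par\medskip}

\begin{document}

\title{Limits and Convergence Rates in\\ Minimum Spectral Connectivity Projection Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projection pursuit for spectral clustering seeks the linear projection of a dataset which minimises the smallest eigenvalues of a graph Laplacian. As the scaling parameter $\sigma$ tends to zero, the optimal univariate projection is known to approach the normal of the maximum margin hyperplane, if that hyperplane is unique. We treat projections of every dimension and any number of clusters, assume no uniqueness, and obtain optimal rates. Optimal projections approach the subspaces of maximum separation, under a tail condition on the kernel which we show to be necessary. For almost every dataset, either the maximum separation subspace is unique, or the maximum separation is the distance between two data points. With the kernel $\exp(-t^p)$ the optimal subspace converges at rate $O(\sigma^p)$ in the first case. In the second it contains the difference of the two points up to an error $O(\sigma^p)$. For univariate projections of an arbitrary dataset the rate is $O(\sigma^p\log(1/\sigma))$. Neither rate can be improved in general.
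\end{abstract}

\noindent{\bf keywords:} Spectral clustering, projection pursuit, maximum margin, convergence rates, o-minimality

\section{Introduction}

Clustering methods built on pairwise distances are easily misled by irrelevant features, so it is natural to choose a low dimensional projection together with the clustering. For spectral clustering \citep{Shi2000,Luxburg2007} this can be done by minimising eigenvalues of the graph Laplacian of the projected data. \citet{Niu2011} minimise the sum of the $K$ smallest eigenvalues. \citet{HPE} minimise the second eigenvalue and split the data recursively. The edge weights depend on a scaling parameter $\sigma$, and letting $\sigma$ tend to zero reveals which geometric structure these objectives favour.

The main theorem of \citet{HPE} identifies this limit for univariate projections and two clusters. If the kernel decays rapidly and the maximum margin hyperplane is unique, then the optimal projection converges to its normal vector. No rate is given. Their algorithm uses bivariate projections, for which large separation is reported only as an empirical observation. \citet{Hofmeyr2020} later proved that spectral clustering of a fixed multivariate dataset converges to the maximum margin clustering, but no projection is optimised in that work. \citet{Pavlidis2016} obtained a univariate limit theorem for minimum density hyperplanes.

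More is known in supervised classification. \citet{Rosset2003} showed that rapidly decaying losses lead to the maximum margin separator, and \citet{Buet2021} that regularly varying ones need not. \citet{Soudry2018} found rates for gradient descent, with an extra logarithmic factor for degenerate data. These results concern given labels and a single direction. In our problem the partition is unknown, the variable is a subspace, and the objective is neither convex nor smooth.

In this paper we study the limit for projections of any dimension $l$ and any number of clusters $K$. We first show that optimal projections approach the set of projections which separate the clusters most widely, and that the tail condition of \citet{HPE} is necessary for this. When $l\geq2$ this does not settle the problem, because the best separating subspace fails to be unique on an open set of datasets. Our main result shows that, outside a set of measure zero, uniqueness can fail in only one way. It also gives the rate $O(\sigma^p)$ for the kernel $\exp(-t^p)$, which is $O(\sigma^2)$ in the Gaussian case. For univariate projections we then cover the exceptional datasets too, at the price of a factor $\log(1/\sigma)$. Examples show that both rates are attained.

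Section~\ref{sec:background} sets up the problem and recalls the known theorem. Section~\ref{sec:subspaces} treats projections of arbitrary dimension. Section~\ref{sec:degenerate} treats degenerate data and lower bounds. Proofs are collected in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:background}

Let $X\in\R^{d\times N}$ have the data $x_1,\ldots,x_N$ as its columns, and fix $1\leq l<d$ and $2\leq K\leq N$. A \emph{projection matrix} is a matrix $V\in\R^{d\times l}$ whose columns $v_1,\ldots,v_l$ have unit norm. Write $d_{ij}(V)$ for the distance between $V^\top x_i$ and $V^\top x_j$. The affinity matrix $A$ has entries
\[
w_{ij}=k(d_{ij}(V)/\sigma),
\]
where the kernel $k:[0,\infty)\to(0,1]$ is continuous and decreases strictly from $k(0)=1$ to zero. If $D$ is the diagonal matrix of row sums of $A$, the standard and normalised Laplacians are $L=D-A$ and $\Ln=D^{-1/2}LD^{-1/2}$. Unless stated otherwise, each result below holds for both.

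Let $0=\lambda_1\leq\lambda_2\leq\cdots$ be the eigenvalues of the chosen Laplacian, and put $F_\sigma(V)=\lambda_2+\cdots+\lambda_K$. We denote by $V_\sigma$ any global minimiser, over projection matrices, of
\begin{equation}\label{eq:objective}
F_\sigma(V)+\omega\|V^\top V-I\|_F^2 .
\end{equation}
Here $\omega\in(0,\infty]$ is fixed, and $\omega=\infty$ stands for the constraint $V^\top V=I$. The problem of \citet{HPE} has $K=2$ and $\omega<\infty$, and that of \citet{Niu2011} has $\omega=\infty$. All our bounds are uniform over the choice of minimiser.

Besides the Euclidean metric we consider the \emph{modified metric} which \citet{HPE} introduced to guard against outliers. Given an interval $[a,b]$ and $\delta\in(0,\frac12]$, let $\tau_\delta:\R\to\R$ be the identity on $[a,b]$ and have derivative
\begin{equation}\label{eq:tau}
(1+r/c_\delta)^{-\delta},\qquad c_\delta=(\delta(1-\delta))^{1/\delta},
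\end{equation}
at distance $r$ from $[a,b]$. Let $\tau_0$ map each point to the nearest point of $[a,b]$. For a compact convex set $\Delta\subset\R^d$, the modified metric applies $\tau_\delta$ to the $i$-th coordinate, with $[a,b]=v_i^\top\Delta$, before taking Euclidean distances. In practice $[a,b]$ consists of the points within $\beta>0$ standard deviations of the mean of that coordinate. This makes $\Delta$ a covariance ellipsoid of the data, and we call it the \emph{standard choice}.

The parameter $\delta$ may be fixed, or may tend to zero with $\sigma$. In the second case the \emph{limiting metric} is the one defined by $\tau_0$. Otherwise it is simply the metric in use.

\begin{defin}
The \emph{separation} of $V$ is
\[
G(V)=\max_{\{C_1,\ldots,C_K\}}\ \min\{d_{ij}(V): i,j \text{ lie in different parts}\},
\]
where the maximum is over partitions of $\{1,\ldots,N\}$ into $K$ non-empty parts, and distances are taken in the limiting metric. The \emph{maximum separation} is $\gamma=\gamma(X)=\max_{V^\top V=I}G(V)$. The set of maximisers is denoted by $\M$, and their column spaces are the \emph{maximum separation subspaces}.
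\end{defin}

We assume throughout that $\gamma>0$. In the Euclidean metric this means that there are at least $K$ distinct data points.

Suppose that $l=1$ and $K=2$. In the Euclidean metric $G(v)$ is twice the largest margin of a hyperplane through the data with normal $v$. In the modified metric with $\delta\to0$ it is twice the constrained margin used by \citet{HPE}. Their theorem states that if the maximum margin hyperplane is unique and
\begin{equation}\label{eq:tail}
\lim_{t\to\infty}k(ut)/k(t)=0\quad\text{for all }u>1,
\end{equation}
then $V_\sigma$ converges, up to sign, to its normal vector.

\section{Connection to Maximum Separation Subspaces}\label{sec:subspaces}

In this section we describe the limit of $V_\sigma$ for arbitrary $l$ and $K$. We begin with a qualitative statement. Its first half follows from comparing $F_\sigma(V)$ with $k(G(V)/\sigma)$, a method due to \citet{HPE} and \citet{Hofmeyr2020}. Its second half shows that no wider class of kernels is possible.

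\begin{thm}\label{thm:limit}
If $k$ satisfies \eqref{eq:tail}, then $\dist(V_\sigma,\M)\to0$ as $\sigma\to0^+$, for every dataset and in each of the metrics above. If $k$ does not satisfy \eqref{eq:tail}, then for each Laplacian this convergence fails, with $l=1$, $K=2$ and the Euclidean metric, for some dataset in $\R^2$ whose maximum margin hyperplane is unique.
\end{thm}

Two Euclidean examples with $K=2$ show how the multivariate problem differs from the univariate one.

First, the limit need not contain the maximum margin normal. Take a horizontal regular $12$-gon of circumradius $1$ in $\R^3$, together with its centre, and a copy of both translated vertically by $0.8$. A hyperplane which splits a layer leaves a gap of at most the side length, which is below $0.52$. Hence the maximum margin normal is vertical. For $l=2$, however, $\gamma=1$. This is attained only by the horizontal plane, in which the centres are separated from the polygons.

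Second, uniqueness cannot be assumed. Suppose the data are close to distinct collinear points with a unique largest gap, lying between $x_i$ and $x_j$. Then $\gamma=\|x_i-x_j\|$, and \emph{every} $l$-dimensional subspace containing $x_i-x_j$ has maximum separation. Such datasets form an open set.

Our main result says that the mechanism in the second example is, almost everywhere, the only obstacle to uniqueness. It also gives the rate. We write $\Pi_U$ for the orthogonal projector onto a subspace $U$, and $\Pi_\sigma$ for the projector onto the column space of $V_\sigma$.

\begin{thm}\label{thm:main}
Let $k(t)=\exp(-t^p)$ with $p>0$. Use either the Euclidean metric, or the modified metric with the standard choice of $\Delta$ and with $\delta$ fixed or $\delta=\sigma^q$, $q\geq p$. For Lebesgue almost every $X$ there is a subspace $U\neq\{0\}$, contained in every maximum separation subspace, such that
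\begin{equation}\label{eq:rate}
\|(I-\Pi_\sigma)\Pi_U\|=O(\sigma^p)\qquad\text{as }\sigma\to0^+ .
\end{equation}
If $\dim U=l$, as is always the case when $l=1$, then $U$ is the unique maximum separation subspace and $\|\Pi_\sigma-\Pi_U\|=O(\sigma^p)$. In the Euclidean metric exactly one of the following holds:
\begin{enumerate}
\item[(a)] $\gamma$ is not a distance between two data points, and $\dim U=l$;
\item[(b)] $\gamma=\|x_i-x_j\|$ for some pair $i,j$, and $U$ is spanned by $x_i-x_j$.
\end{enumerate}
\end{thm}

The theorem applies with probability one to a sample from any distribution with a density. The subspace $U$ does not depend on $p$, on $\omega$ or on the Laplacian. The second example shows that in case (b) no larger subspace need be common to all maximum separation subspaces.

Eigenvalue bounds alone give $G(V_\sigma)\geq\gamma-O(\sigma^p)$. Where $G$ falls off quadratically from its maximum, this locates $V_\sigma$ only to within $O(\sigma^{p/2})$. To do better we differentiate optimal values with respect to the \emph{data}. For a function $g$ which is differentiable at $X$, define the symmetric $d\times d$ matrix
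\begin{equation}\label{eq:Gamma}
\Gamma[g](X)=\tfrac12\left(\nabla g(X)X^\top+X\nabla g(X)^\top\right).
\end{equation}
If $g$ is the optimal value of a projection pursuit problem, then the range of $\Gamma[g]$ lies in every optimal subspace. We take $U=\range\Gamma[\gamma]$. After a logarithmic rescaling, the optimal value of \eqref{eq:objective} is within $O(\sigma^p)$ of $\gamma^p$. An o-minimality argument shows that, almost everywhere, their gradients are equally close. The dimension of $U$ is found by contracting the data along the kernel of $\Gamma[\gamma]$, which leaves $\gamma$ unchanged.

Deriving generic uniqueness from differentiability of a value function is a classical idea. See \citet{Bolte2011} and \citet{Drusvyatskiy2016} for generic properties of semi-algebraic problems. \citet{Schechtman2024} proves that gradients of convergent definable families converge almost everywhere. Lemma~\ref{lem:tame} below is an elementary statement of the same kind for bounded families.

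\section{Degenerate Data and Optimality of the Rates}\label{sec:degenerate}

Rounded or discrete data may well lie in the exceptional set of Theorem~\ref{thm:main}. They can have several maximum margin hyperplanes, repeated eigenvalues, and many points on the margin. For univariate projections all of this costs at most a logarithm. The phenomenon parallels the one found by \citet{Soudry2018} for gradient descent on labelled data. Our proof uses the error bound of \citet{Hoffman1952} to replace any projection which is too far from $\M$ by a better one.

\begin{thm}\label{thm:every}
Let $l=1$ and $k(t)=\exp(-t^p)$ with $p>0$, and use the Euclidean metric. For every dataset and every $K$, the set $\M$ is finite and
\[
\dist(V_\sigma,\M)=O\left(\sigma^p\log(1/\sigma)\right).
\]
\end{thm}

The next result shows that the exponent in Theorem~\ref{thm:main} is optimal for every $l$, and that the logarithm in Theorem~\ref{thm:every} is needed.

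\begin{thm}\label{thm:sharp}
Let $K=2$ and $k(t)=\exp(-t^p)$, and use the Euclidean metric. If $l=1$ and the Laplacian is normalised, assume $p>1$.
\begin{enumerate}
\item[(i)] For each $l\geq1$ there is a non-empty open set of datasets in $\R^{l+1}$, for almost all of which $\dim U=l$ and $\liminf_{\sigma\to0^+}\sigma^{-p}\|\Pi_\sigma-\Pi_U\|>0$.
\item[(ii)] For $l=1$ and the data $(0,0),(1,0),(1,\frac14)$, the maximum margin hyperplane is unique and
\[
\liminf_{\sigma\to0^+}\frac{\dist(V_\sigma,\M)}{\sigma^p\log(1/\sigma)}>0 .
\]
\end{enumerate}
\end{thm}

\section{Conclusions}

The connection between minimum spectral connectivity and maximum margins extends to projections of any dimension and to any number of clusters, and it holds exactly for rapidly decaying kernels. With the Gaussian kernel and the Euclidean metric the rate is $\sigma^2$ for almost all data, and $\sigma^2\log(1/\sigma)$ in the worst univariate case.

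Our results concern global minimisers, and the constants depend on the data. For $l\geq2$ we have not identified the remaining $l-1$ directions in case (b) of Theorem~\ref{thm:main}, the dimension of $U$ in the modified metric, or the worst rate over exceptional datasets.

\appendix

\section{Proofs}\label{sec:proofs}

The eigenvalues of either Laplacian are the min--max values of $\E(f)/\|f\|_m^2$ over $f\in\R^N$, where
\[
\E(f)=\sum_{i<j}w_{ij}(f_i-f_j)^2,\qquad \|f\|_m^2=\sum_i m_if_i^2 .
\]
Here $m_i=1$ for $L$ and $m_i=\sum_jw_{ij}$ for $\Ln$. In both cases $1\leq m_i\leq N$, and so
\begin{equation}\label{eq:complete}
\sum_{i<j}(f_i-f_j)^2\leq N\|f\|_m^2 .
\end{equation}

Let $G_\sigma$ be the separation computed in the metric in use at scale $\sigma$. Then $G_\sigma=G$ unless $\delta\to0$. In that case $|G_\sigma-G|=O(\delta)$ uniformly in $V$, because $|\tau_\delta-\tau_0|\leq\delta r^{1-\delta}$ at distance $r$ from $[a,b]$. Also $G$ is Lipschitz in $V$, because $\tau_\delta$ is Lipschitz in its argument and in $a,b$. Both statements are locally uniform in $X$, and $\gamma$ is continuous in $X$.

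The letters $c,C$ denote positive constants, independent of $\sigma$, which may change from line to line. When $k(t)=\exp(-t^p)$ we write
\[
\eps=\sigma^p,\qquad \kappa=\exp(-\gamma^p/\eps).
\]

\subsection{Proof of Theorem~\ref{thm:limit}}

The first lemma is a version of the eigenvalue bounds of \citet{HPE} and \citet{Hofmeyr2020}.

\begin{lem}\label{lem:bounds}
For every $V$ we have $N^{-3}k(G_\sigma(V)/\sigma)\leq F_\sigma(V)\leq N^2k(G_\sigma(V)/\sigma)$.
\end{lem}

\begin{pf}
Put $w=k(G_\sigma(V)/\sigma)$. The vectors which are constant on the parts of an optimal partition form a $K$-dimensional space. On it $\E(f)\leq Nw\|f\|_m^2$ by \eqref{eq:complete}. Hence $\lambda_K\leq Nw$, which gives the upper bound.

The graph formed by the pairs with $d_{ij}\leq G_\sigma(V)$ has at most $K-1$ components, since otherwise some partition would have larger separation. The span of the first $K$ eigenvectors of the quotient therefore contains an $f\neq0$ which vanishes at one vertex of each component. The Cauchy--Schwarz inequality along paths gives $f_i^2\leq N\E(f)/w$ for all $i$. Thus $\|f\|_m^2\leq N^3\E(f)/w$, and $\lambda_K\geq N^{-3}w$.
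\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:limit}]
Assume \eqref{eq:tail} and take $V^\star\in\M$. The minimum of \eqref{eq:objective} is at most $N^2k(G_\sigma(V^\star)/\sigma)$, which tends to zero. So every limit point $\bar V$ of $V_\sigma$ is orthonormal. By Lemma~\ref{lem:bounds},
\[
k(G_\sigma(V_\sigma)/\sigma)\leq N^5k(G_\sigma(V^\star)/\sigma).
\]
If $G(\bar V)<a<b<\gamma$, this gives $k(a/\sigma)\leq N^5k(b/\sigma)$ along a sequence $\sigma\to0$, contrary to \eqref{eq:tail}. Hence $\bar V\in\M$, and the first claim follows by compactness.

Now suppose that $\limsup_{t\to\infty}k(ut)/k(t)>0$ for some $u>1$. Write $t=1/\sigma$.

\emph{Normalised Laplacian.} There is $c_0>0$ with $k(ut)\geq c_0k(t)$ along a sequence $t\to\infty$. Fix an integer $n>2/c_0$. Take the $2n$ points $(0,-j\eta)$ and $(1,j\eta)$, $1\leq j\leq n$, with $\eta\in(0,1)$ so small that their diameter is at most $u$. A partition which splits one of the two columns has separation at most $\eta$. The maximum margin hyperplane is therefore unique, with normal $v^\star$ parallel to $(1,2\eta)$.

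The projections onto $v^\star$ are distinct. So on a fixed neighbourhood of $\pm v^\star$ all degrees are at most $2$ for large $t$. Since all weights are at least $k(ut)$, on this neighbourhood
\[
\lambda_2(\Ln)\geq\tfrac12\lambda_2(L)\geq nk(ut)>2k(t)
\]
along the sequence. At $v=(1,0)^\top$ each column collapses to a point and has total degree at least $n^2$. Testing with vectors constant on the columns gives $\lambda_2(\Ln)\leq n^2k(t)\cdot2/n^2=2k(t)$. The minimisers thus avoid the neighbourhood.

\emph{Standard Laplacian.} Let $J(t)=k(t)-k(ut)>0$. If $J(ut)/J(t)\to0$, then $k(ut)=\sum_{j\geq1}J(u^jt)=o(J(t))=o(k(t))$, which is false. So there is $c_0>0$ with $J(ut)\geq c_0J(t)$ along a sequence $t\to\infty$.

Take the grid $\{0,s\}\times\{1,\ldots,2n\}$ with $1<s<u$. Its maximum margin hyperplane is unique, with normal $v^\star=(1,0)^\top$. Near $\pm v^\star$ all projected distances are at most $u$, so $\lambda_2(L)\geq Nk(ut)$. At $v=(0,1)^\top$, test with the vector equal to $1$ on the upper half of the grid and $-1$ on the lower half. All pairs crossing this cut are at distance at least $1$, and only a fraction $r\leq u^4/n^2$ are at distance less than $u^2$. Hence
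\[
\lambda_2(L)/N\leq rk(t)+(1-r)k(u^2t)=k(ut)+rJ(t)-(1-r)J(ut).
\]
If $n$ is so large that $r<c_0(1-r)$, this is less than $k(ut)$ along the sequence. Again the minimisers avoid a neighbourhood of $\M$.
\end{pf}

\subsection{Proof of Theorem~\ref{thm:main}}

We need three lemmas. Note from \eqref{eq:Gamma} that $\langle\nabla g(X),SX\rangle=\tr(S\,\Gamma[g](X))$ for every symmetric matrix $S$.

\begin{lem}\label{lem:envelope}
Let $g(X)$ be the minimum, or the maximum, of a function of $(V^\top X,V^\top V)$ over all $V$ with $V^\top V$ in a given set. If $g$ is differentiable at $X$ and $V$ is optimal for $X$, then $\range\Gamma[g](X)\subset\range V$.
\end{lem}

\begin{pf}
Take $a\perp\range V$ and any $b\in\R^d$, and put $S=ab^\top+ba^\top$, so that $V^\top SV=0$. For small $|t|$ let $X_t=(I+tS)^{-1/2}X$ and $V_t=(I+tS)^{1/2}V$. Then $V_t^\top X_t=V^\top X$ and $V_t^\top V_t=V^\top V$. So $V_t$ is feasible and achieves the value $g(X)$ for the data $X_t$. It follows that $t\mapsto g(X_t)$ has an extremum at $t=0$. Its derivative there is $-\frac12\tr(S\,\Gamma[g])=-a^\top\Gamma[g]b$, which must therefore vanish.
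\end{pf}

A set or function is called \emph{definable} if it can be described by a first order formula over $\R$ using real constants, $+$, $\times$, $<$ and $\exp$. By the theorem of \citet{Wilkie1996} this structure is o-minimal: every definable subset of $\R$ is a finite union of points and intervals. We use the following standard consequences, which come from the monotonicity, uniform finiteness and $C^1$ cell decomposition theorems \citep[Chapters 3 and 7]{Dries1998}.
\begin{enumerate}
\item[(D1)] A definable function on an interval is continuous and monotone on each component of the complement of a finite set. For a definable family of functions, the size of this set can be bounded independently of the parameters.
\item[(D2)] Definable sets are Borel, and their boundaries have measure zero. A definable function on an open set is $C^1$ on an open subset of full measure.
\end{enumerate}

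\begin{lem}\label{lem:tame}
Let $Q\subset\R^n$ be a bounded open box, and let $h:(0,\sigma_0)\times Q\to\R$ be bounded and definable. For almost every $X\in Q$, the function $h(\sigma,\cdot)$ is differentiable at $X$ for all small $\sigma$, and $\nabla_Xh(\sigma,X)=O(1)$ as $\sigma\to0^+$.
\end{lem}

\begin{pf}
Let $\phi(\sigma,X)=\|\nabla_Xh(\sigma,X)\|_1$ where $h(\sigma,\cdot)$ is differentiable, and $\phi(\sigma,X)=\infty$ elsewhere. By (D2), $\phi(\sigma,\cdot)$ is finite almost everywhere for each $\sigma$. By (D1), the restriction of $h(\sigma,\cdot)$ to a segment parallel to a coordinate axis has at most $n_0$ monotone pieces, where $n_0$ depends on neither $\sigma$ nor the segment. The absolute value of its derivative therefore has integral at most $2n_0\sup|h|$. By Fubini's theorem, $\int_Q\phi(\sigma,X)\,dX\leq C$ for all $\sigma$.

For each $X$ the function $\phi(\cdot,X)$ is definable, so by (D1) it has a limit $\phi_0(X)\in[0,\infty]$ as $\sigma\to0^+$. Fatou's lemma gives $\int_Q\phi_0\leq C$. Hence $\phi_0$ is finite almost everywhere.
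\end{pf}

\begin{lem}\label{lem:rank}
In the Euclidean metric, suppose that $\gamma$ is $C^1$ near $X$, that $\Gamma[\gamma]$ has constant rank near $X$, and that $\gamma(X)\neq\|x_i-x_j\|$ for all $i,j$. Then this rank is at least $l$.
\end{lem}

\begin{pf}
Suppose the rank is less than $l$. We first construct a contraction which attains the separation $\gamma(X)$ without being orthonormal, and then improve on it.

For $Y$ near $X$ let $Z(Y)$ be the orthogonal projector onto $\ker\Gamma[\gamma](Y)$. It is continuous in $Y$ because the rank is constant. By Peano's theorem the equation
\[
B_t'=-Z(B_tX)B_t,\qquad B_0=I,
\]
has a $C^1$ solution in $\R^{d\times d}$ for small $t\geq0$. Along it,
\[
\frac{d}{dt}\gamma(B_tX)=-\tr\big(Z(B_tX)\,\Gamma[\gamma](B_tX)\big)=0,
\qquad
I-B_t^\top B_t=2\int_0^tB_s^\top Z(B_sX)B_s\,ds .
\]
Fix a small $t>0$. The integrand is continuous and positive semidefinite. So $\|B_t\|\leq1$, and the kernel of $I-B_t^\top B_t$ lies in $\ker Z(X)=\range\Gamma[\gamma](X)$. Thus fewer than $l$ singular values of $B_t$ equal one.

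Let $V$ be an orthonormal matrix of maximum separation for the data $B_tX$, and put $W=B_t^\top V$. Since $B_t^\top$ is not an isometry on any $l$-dimensional subspace, we can write
\[
WW^\top=\sum_{r=1}^ls_r^2u_ru_r^\top,\qquad 0\leq s_r\leq1,\quad s_l<1,
\]
with $u_1,\ldots,u_l$ orthonormal. The data $W^\top X=V^\top B_tX$ have separation $\gamma(B_tX)=\gamma(X)$. Take a partition attaining it, and let $\mathcal D$ be the set of differences $x_i-x_j$ between its parts. Each $x\in\mathcal D$ satisfies $\|x\|\geq\|W^\top x\|\geq\gamma(X)$, and so $\|x\|>\gamma(X)$ by hypothesis.

Let $U_0$ be the span of $u_1,\ldots,u_{l-1}$. Finitely many proper subspaces of $U_0^\perp$ have nowhere dense union. So there are unit vectors $u\in U_0^\perp$, arbitrarily close to $u_l$, with $u^\top x\neq0$ for all $x\in\mathcal D\setminus U_0$. Since $s_l<1$, a sufficiently close one satisfies
\[
(u^\top x)^2>s_l^2(u_l^\top x)^2\qquad\text{for all }x\in\mathcal D\setminus U_0 .
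\]
The matrix $\tilde V=(u_1,\ldots,u_{l-1},u)$ is orthonormal. For $x\in\mathcal D\setminus U_0$ it gives $\|\tilde V^\top x\|>\|W^\top x\|\geq\gamma(X)$. For $x\in\mathcal D\cap U_0$ it gives $\|\tilde V^\top x\|=\|x\|>\gamma(X)$. Hence $G(\tilde V)>\gamma(X)$, a contradiction.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:main}]
Let $\mu(\sigma,X)$ be the minimum of \eqref{eq:objective}, and set
\[
h(\sigma,X)=\log\mu(\sigma,X)+\gamma(X)^p/\eps .
\]
Real powers, the maps $\tau_\delta$, ordered eigenvalues, and extrema over definable sets are all definable. Hence so are $\gamma$ and $h$. In the metrics considered, distances depend on $V$ and $X$ only through $V^\top X$. So Lemma~\ref{lem:envelope} applies to $\gamma$ and to $\log\mu(\sigma,\cdot)$.

The open set $\{\gamma>0\}$ is covered by countably many bounded open boxes whose closures it contains. Fix one of them, $Q$. The following estimates are uniform for $X\in Q$ and small $\sigma$. We have $|G_\sigma-G|\leq C\eps$, so Lemma~\ref{lem:bounds}, applied at a point of $\M$, gives
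\[
\mu\leq N^2\exp(-(\gamma-C\eps)^p/\eps)\leq C\kappa .
\]
Consequently $\|V_\sigma^\top V_\sigma-I\|_F^2\leq C\kappa$. Thus $V_\sigma$ has rank $l$, and
\begin{equation}\label{eq:orth}
\|V_\sigma-V_\sigma(V_\sigma^\top V_\sigma)^{-1/2}\|=O(\kappa^{1/2})=o(\eps).
\end{equation}
The second matrix is orthonormal, so $G_\sigma(V_\sigma)\leq\gamma+C\eps$. Lemma~\ref{lem:bounds} now gives $\mu\geq c\kappa$. Therefore $h$ is bounded on $(0,\sigma_0)\times Q$ for some $\sigma_0>0$.

Almost every $X\in Q$ satisfies the conclusion of Lemma~\ref{lem:tame}. By (D2), almost every $X$ also has a neighbourhood on which $\gamma$ is $C^1$, the rank of $\Gamma[\gamma]$ is constant, and each function $\gamma-\|x_i-x_j\|$ vanishes either identically or nowhere. Fix an $X$ with all these properties, and let
\[
U=\range\Gamma[\gamma](X).
\]
By Lemma~\ref{lem:envelope}, $U$ lies in every maximum separation subspace.

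To see that $U\neq\{0\}$, multiply the data by $t\geq1$. In the Euclidean metric, and in the one defined by $\tau_0$, distances are multiplied by $t$. For fixed $\delta$ they are multiplied by at least $t^{1-\delta}$, by \eqref{eq:tau} and the inequality $(1+tr/c_\delta)^{-\delta}\geq t^{-\delta}(1+r/c_\delta)^{-\delta}$. So $\gamma(tX)\geq t^{1/2}\gamma(X)$ in all cases, and $\tr\Gamma[\gamma]=\langle\nabla\gamma,X\rangle\geq\gamma/2>0$.

For small $\sigma$ both $h(\sigma,\cdot)$ and $\gamma$ are differentiable at $X$. Hence so is $\log\mu(\sigma,\cdot)$, and
\[
\Gamma[\log\mu]=\Gamma[h]-\frac{p\gamma^{p-1}}{\eps}\,\Gamma[\gamma].
\]
By Lemma~\ref{lem:envelope}, $(I-\Pi_\sigma)\Gamma[\log\mu]=0$ for every minimiser $V_\sigma$. Therefore
\[
\|(I-\Pi_\sigma)\Gamma[\gamma]\|\leq\frac{\eps\,\|\Gamma[h]\|}{p\gamma^{p-1}}=O(\eps).
\]
Multiplying on the right by the pseudo-inverse of $\Gamma[\gamma]$ gives \eqref{eq:rate}. If $\dim U=l$, then every maximum separation subspace equals $U$. The two projectors then have equal rank, so $\|\Pi_\sigma-\Pi_U\|=\|(I-\Pi_\sigma)\Pi_U\|$.

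Finally, consider the Euclidean metric. If $\gamma(X)$ is not a distance between two data points, Lemma~\ref{lem:rank} gives $\dim U=l$. Otherwise $\gamma=\|x_i-x_j\|$ throughout a neighbourhood of $X$, and differentiation gives $\Gamma[\gamma]=(x_i-x_j)(x_i-x_j)^\top/\gamma$.
\end{pf}

\subsection{Proof of Theorem~\ref{thm:every}}

We use the following form of the theorem of \citet{Hoffman1952}. For every matrix $B$ there is a constant $H$ such that, for every $b$, the polyhedron $\{y:By\geq b\}$ is either empty or contains a point with $\|y\|\leq H\max_i\max\{b_i,0\}$. We also need to know that well connected groups of vertices can be contracted.

\begin{lem}\label{lem:contract}
Partition the vertices into at least $K$ blocks. Suppose that each block is connected by edges of weight at least $a$, and that all edges between blocks have weight at most $b$. Let $\bar\lambda_j$ be the min--max values of $\E(f)/\|f\|_m^2$ over vectors constant on blocks, and let $\bar F=\bar\lambda_2+\cdots+\bar\lambda_K$. There is a constant $C$, depending only on $N$, such that
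\[
F_\sigma\leq\bar F\leq\big(1+C\sqrt{b/a}\big)F_\sigma\qquad\text{whenever }b/a\leq1/C .
\]
\end{lem}

\begin{pf}
For $j\leq K$, the min--max principle and \eqref{eq:complete} give $\lambda_j\leq\bar\lambda_j\leq Nb$. Let $f$ lie in the span of the first $j$ eigenvectors of the quotient. Let $\bar f$ be its $m$-weighted average on each block, and put $g=f-\bar f$. The Cauchy--Schwarz inequality along paths within blocks gives $\max_ig_i^2\leq N\E(f)/a$. Hence
\[
\|\bar f\|_m^2=\|f\|_m^2-\|g\|_m^2\geq(1-N^4b/a)\|f\|_m^2 .
\]
Only edges between blocks contribute to $\E(\bar f)$. The triangle inequality over these edges gives
\[
\E(\bar f)^{1/2}\leq\E(f)^{1/2}+\big(2N^2b\max_ig_i^2\big)^{1/2}\leq\big(1+\sqrt{2N^3b/a}\big)\E(f)^{1/2}.
\]
For small $b/a$ the vectors $\bar f$ therefore form a $j$-dimensional space, on which the quotient is at most $(1+C\sqrt{b/a})\lambda_j$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:every}]
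The function $G$ is a maximum of finitely many functions $g(v)=\min\pm v^\top(x_i-x_j)$, one for each partition and each choice of signs. Each $g$ is concave and satisfies $g(v)\leq\gamma\|v\|$. If $g(v)=g(v')=\gamma$ for distinct unit vectors, their midpoint would violate this inequality. So $\M$ is finite.

By Theorem~\ref{thm:limit} it suffices to consider minimisers in a small neighbourhood of some $v^\star\in\M$. Parameterise this neighbourhood by
\[
v(z)=(v^\star+z)/\rho(z),\qquad z\perp v^\star,\qquad\rho(z)=\sqrt{1+\|z\|^2},
\]
and regard all quantities as functions of $z$. For a pair $e=\{i,j\}$ let $x_e=\pm(x_i-x_j)$, with the sign chosen so that $a_e=x_e^\top v^\star\geq0$.

The \emph{blocks} are the components of the graph $\{e:a_e<\gamma\}$. There are at least $K$ of them, because each lies within one part of an optimal partition. Call $e$ \emph{critical} if it joins two blocks and $a_e=\gamma$, and \emph{tied} if $a_e=0$. If the neighbourhood and $\eps$ are small enough, then throughout the neighbourhood:
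\begin{enumerate}
\item[(1)] $F_\sigma\leq\bar F\leq(1+e^{-c/\eps})F_\sigma$, by Lemma~\ref{lem:contract};
\item[(2)] non-critical pairs joining two blocks have weight at most $\eps^2\kappa$;
\item[(3)] pairs which are not tied have weight at most $e^{-c/\eps}$.
\end{enumerate}

Let $v(z)$ be a minimiser, and put $T=8\eps\log(1/\eps)/(p\gamma^{p-1})$. Consider the following linear inequalities in $y\perp v^\star$:
\[
x_e^\top y\geq\min\{x_e^\top z,T\}\quad(e\text{ critical}),\qquad
\pm x_e^\top y\geq-|x_e^\top z|\quad(e\text{ tied}).
\]
They are satisfied by $y=z$, and every right hand side is at most $T$. By Hoffman's theorem there is a solution with $\|y\|\leq HT$, where $H\geq1$ depends only on the data and on $v^\star$.

Suppose that $\|z\|>2HT$. We show that $F_\sigma(y)<F_\sigma(z)$ for small $\eps$. Note that $\|z\|\geq\eps$, and that $\theta=\rho(z)/\rho(y)$ satisfies
\[
c\|z\|^2\leq\theta^p-1\leq C\|z\|^2 .
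\]

If $e$ is critical and $x_e^\top z\leq T$, then $d_e(y)\geq\theta d_e(z)$, and so $w_e(y)\leq e^{-c\|z\|^2/\eps}w_e(z)$. If $e$ is critical and $x_e^\top z>T$, then $d_e(y)\geq(\gamma+T)/\rho(y)\geq\gamma+T/2$. In this case $d_e(y)^p\geq\gamma^p+p\gamma^{p-1}T/4$, so $w_e(y)\leq\eps^2\kappa$. Together with (2), this shows that every pair joining two blocks satisfies
\begin{equation}\label{eq:weights}
w_e(y)\leq e^{-c\|z\|^2/\eps}w_e(z)+\eps^2\kappa .
\end{equation}

If $e$ is tied, then $d_e(y)\leq\theta d_e(z)$. With $s=d_e(z)^p/\eps$ we obtain
\[
w_e(z)-w_e(y)\leq e^{-s}-e^{-\theta^ps}\leq(\theta^p-1)se^{-s}\leq C\|z\|^2 .
\]
By (3), and since $e^{-c/\eps}\leq\eps^2\leq\|z\|^2$, it follows for either Laplacian that
\begin{equation}\label{eq:masses}
m_i(z)\leq(1+C\|z\|^2)\,m_i(y)\qquad\text{for all }i .
\end{equation}

The min--max principle, with \eqref{eq:complete}, \eqref{eq:weights} and \eqref{eq:masses}, gives
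\[
\bar F(y)\leq(1+C\|z\|^2)e^{-c\|z\|^2/\eps}\bar F(z)+N^2\eps^2\kappa .
\]
Lemma~\ref{lem:bounds} gives $\kappa\leq N^3F_\sigma(z)$. Using (1), and then $\|z\|\geq\eps$, we find for small $\eps$ that
\[
\frac{F_\sigma(y)}{F_\sigma(z)}\leq e^{(C-c/\eps)\|z\|^2}+N^5\eps^2\leq e^{-c\eps/2}+N^5\eps^2<1 .
\]
This contradicts minimality. Hence $\|v(z)-v^\star\|\leq\|z\|\leq2HT$.
\end{pf}

\subsection{Proof of Theorem~\ref{thm:sharp}}

In each example we apply Lemma~\ref{lem:contract} with two blocks, namely $\{1\}$ and the remaining vertices. For these blocks
\begin{equation}\label{eq:two}
\bar F=\Big(\frac1{m_1}+\frac1{\sum_{j>1}m_j}\Big)\sum_{j>1}w_{1j}.
\end{equation}

\emph{The case $l=1$.} Take $x_1=(0,0)$, $x_2=(1,a)$ and $x_3=(1,-b)$, with $0\leq b<a<\frac12$. Then $\gamma=1$, and the maximum margin hyperplane is unique, with normal $(1,0)^\top$. Parameterise directions as multiples of $(1,\eps u/p)^\top$. By Theorem~\ref{thm:every}, minimisers have $|u_\sigma|=O(\log(1/\eps))$. On any range $|u|\leq C\log(1/\eps)$,
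\[
w_{12}+w_{13}=\kappa\,(e^{-au}+e^{bu})\big(1+O(\eps\log^2(1/\eps))\big).
\]
If $p>1$, then also $w_{23}=1-O(\eps^{p-1}\log^p(1/\eps))$. By \eqref{eq:two} there is thus $\nu\in(0,1)$ such that, uniformly on this range,
\[
F_\sigma=c_0\kappa\,(e^{-au}+e^{bu})(1+O(\eps^\nu)),
\]
where $c_0=\frac32$ for $L$ and $c_0=\frac54$ for $\Ln$.

If $b>0$, it follows that $u_\sigma\to\log(a/b)/(a+b)\neq0$. The triangles similar to those with $0<b<a<\frac12$ form an open set, and rescaling the data only rescales $\sigma$. This proves (i) for $l=1$.

If $b=0$, comparison with $u=a^{-1}\log(1/\eps)$ gives $e^{-au_\sigma}=O(\eps^\nu)$. So $u_\sigma\geq(\nu/a)\log(1/\eps)-C$, which proves (ii).

\medskip
\emph{The case $l\geq2$.} Let $u_0,\ldots,u_l$ be the vertices of a regular simplex inscribed in the unit sphere of $\R^l$. Then $\max_rz^\top u_r\geq\|z\|/l$ for all $z$. Choose distinct $a_0,\ldots,a_l\in(0,1/(10l))$. Let $X_0$ consist of $x_1=0$, the points $(u_r,a_r)$, and a finite subset of the sphere of radius $1.1$ about the origin in $\R^l\times\{0\}$. Choose this subset so that the non-zero points are connected by steps shorter than $\frac12$, and so that no two data points are at distance $1$.

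Only the partition which isolates $x_1$ can have separation above $\frac12$. In the subspace with normal $(z,1)$, the distance $d_r(z)$ from $x_1$ to $(u_r,a_r)$ satisfies
\[
d_r(z)^2=1+a_r^2-\frac{(z^\top u_r+a_r)^2}{1+\|z\|^2}.
\]
If $z\neq0$, this is less than $1$ for any $r$ with $z^\top u_r\geq\|z\|/l$. For a normal of the form $(z,0)$, one of the corresponding squared distances is at most $1+a_r^2-l^{-2}<1$. Hence $\gamma(X_0)=1$, and it is attained only at $z=0$. The gradient of $d_r^p$ there is $-pa_ru_r$. Up to scale, the only linear relation among the $u_r$ is $\sum_ru_r=0$. So no non-empty subfamily of these gradients sums to zero.

Now let $X$ be close to $X_0$. By continuity $\gamma(X)$ is not a distance between two data points, so case (a) of Theorem~\ref{thm:main} holds for almost every such $X$. By compactness, $U$ corresponds to a point $z^\star$ close to $0$. The projected data are distinct there, and the set $\mathcal I=\{r:d_r(z^\star)=\gamma\}$ is non-empty. The gradients $g_r=\nabla d_r^p(z^\star)$ satisfy $\sum_{r\in\mathcal I}g_r\neq0$.

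All the $m_i$ tend to $1$ near $z^\star$. Lemma~\ref{lem:contract} and \eqref{eq:two} give, uniformly for bounded $\xi\in\R^l$,
\[
F_\sigma(z^\star+\eps\xi)=\frac{N}{N-1}\,\kappa\Big(\sum_{r\in\mathcal I}e^{-g_r^\top\xi}+o(1)\Big).
\]
If $\omega<\infty$, then by \eqref{eq:orth} orthonormalising $V_\sigma$ changes each weight, and hence $F_\sigma$, only by a factor $1+o(1)$. The sum above has non-zero gradient at $\xi=0$, so it is strictly smaller at some fixed $\xi\neq0$. Therefore the point $z_\sigma$ representing $V_\sigma$ cannot satisfy $z_\sigma-z^\star=o(\eps)$ along any sequence $\sigma\to0$. Since $\|\Pi_\sigma-\Pi_U\|\geq c\|z_\sigma-z^\star\|$, this proves (i). \hfill$\square$

\end{document}
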